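# How Many Spare Sellers Does an Unsubsidised Greedy Double Auction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang and Perrussel showed that a greedy online double auction with $m$ patient sellers and at most $n\le m$ buyers is truthful and $2$-competitive, but it runs a deficit. We ask what happens to social welfare if each matched seller simply receives her ask, so that sellers ask strategically. We assume that valuations are bounded and that sellers' valuations are independent of each other and of the buyers. Buyers may be arbitrarily correlated and ordered, and sellers may hold arbitrary side information. We show that the price of anarchy is finite if and only if the number $k=m-n$ of spare sellers is at least $2\sqrt n-1$, and that it is then $\Theta(1+\log\frac mk)$. When $k/\sqrt n\to\infty$, it is $1+w+o(1)$, where $we^{1+w}=n/k$. Finally, one spare seller is enough in two environments. The price of anarchy is exactly $1+w$ if sellers' valuations are commonly known, and $\Theta(1+\log\frac mk)$ if each seller observes only her own valuation.

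## 1 Introduction

In the simplest online exchange, sellers leave their asks in a book, and each arriving buyer takes the cheapest one if he can afford it. Zhao, Zhang and Perrussel [1] call this *Best-first Allocation*. They proved that it achieves half of the optimal social welfare when sellers are patient and demand does not exceed supply. Their mechanism $\mathcal M_{greedy}$ makes the allocation truthful by paying each matched seller her critical value. Buyers pay only the asks, so the auctioneer has to fund the difference.

An ordinary order book has no such subsidy. The buyer's payment goes to the seller, who therefore asks for more than her valuation. Only the risk of being left unsold restrains her, and this risk depends on how far supply exceeds demand. We ask how many spare sellers are needed before competition can replace the subsidy.

### 1.1 Contributions

Let there be $m$ sellers and at most $n\le m$ buyers, and let $k=m-n$. Throughout, valuations are bounded, and sellers' valuations are independent of each other and of the buyers. None of our bounds depends on the range of the valuations. Let $\omega(x)$ be the solution $w\ge0$ of $we^{1+w}=x$.

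Our main result is an exact threshold. If sellers may have arbitrary information about each other and about the buyers, the price of anarchy is finite if and only if
$$k\ \ge\ 2\sqrt n-1 .$$
For 100 buyers, 119 sellers give a welfare guarantee and 118 give none. At or above the threshold, the price of anarchy is $\Theta(1+\log\frac mk)$. When $k/\sqrt n\to\infty$, it is $1+\omega(n/k)+o(1)$.

We also show that the threshold arises only when private valuations and side information are both present. For every $k\ge1$, the price of anarchy is:

- exactly $1+\omega(n/k)$ if sellers' valuations are commonly known, whatever the sellers know about the buyers;
- $\Theta(1+\log\frac mk)$ if each seller observes only her own valuation.

### 1.2 Related Work

Budget balance in online two-sided markets has mostly been pursued through truthful mechanisms [2]. Constant welfare guarantees are known when the auctioneer has the traders' distributions [3] or samples from them [4]. Our auctioneer has neither. Babaioff *et al.* [5] ask how many additional traders allow a truthful static double auction to match the original optimum. We count additional sellers for a fixed online mechanism that is not truthful for them.

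Our game is a finite version of Prescott's model of sellers who fix prices before demand is realised [6]. Babaioff *et al.* [7] give welfare guarantees for price dynamics among sellers facing one buyer. More recently, Hartline *et al.* [8] studied the limiting efficiency of first-price auctions with large supply, and Palazzotto and Cristi [9] showed that first-price procurement has an unbounded price of anarchy for social cost. Our objective is the welfare of [1], which includes the valuations of unmatched sellers. We are not aware of an earlier threshold on excess supply, or an exact ratio, for this game.

The closest work in technique is that of Bergemann, Brooks and Morris [10,11] on first-price auctions and price competition under arbitrary information. We take two ideas from it: the deviation that cuts all high prices to a common level, and the construction in which losing prices are randomised to make such cuts unprofitable. The threshold comes from combining these ideas with the probability that several independent sellers have high valuations at once.

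The random deviation in Lemma 2 is adapted from Syrgkanis and Tardos [12]. The first step of Theorem 3 follows the argument of Feldman *et al.* [13] for correlated equilibria of single-item auctions. High prices in Bertrand competition are known to survive with unbounded revenues [14] and under no-regret learning [15].

Section 2 sets out the model, and Section 3 gives the lower bounds. Section 4 proves that the threshold is sufficient. Section 5 sharpens the bounds in two environments, and Section 6 concludes.

## 2 Preliminaries and Notations

There are $m$ **sellers**, each holding one unit of a commodity, and at most $n$ **buyers**, each wanting one unit, where $1\le n\le m$. We call $k=m-n$ the number of **spare sellers**. Sellers are patient, i.e. they are present whenever a buyer arrives.

A **market** consists of independent random valuations $s_1,\dots,s_m\ge0$ of the sellers and a random sequence $b$ of at most $n$ non-negative buyer valuations, listed in order of arrival. The sequence $b$ is independent of $s$ and otherwise arbitrary. All valuations are bounded by a constant, which may depend on the market.

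> **The Pay-as-ask Mechanism $\mathcal M_{ask}$**
>
> - Each seller $i$ submits an ask $q_i\ge0$. Asks are queued from lowest to highest, with ties broken by an independent uniformly random order.
> - An arriving buyer is matched to the first unmatched seller if his bid is at least her ask. Otherwise he is rejected.
> - A matched buyer pays his seller her ask.

This differs from $\mathcal M_{greedy}$ only in what sellers receive, and every trade is budget balanced. A buyer's price is independent of his bid and cannot fall if he delays. Truthful reporting is therefore dominant for buyers, and we assume that they report truthfully. The utility $u_i(q)$ of seller $i$ is $q_i-s_i$ if she is matched, and $0$ otherwise.

**Definition 1.** An **equilibrium** is a random ask profile $q$, jointly distributed with $(s,b)$, such that for every seller $i$ and every measurable $\varphi\ge0$,
$$\mathbb E\,u_i(q)\ \ge\ \mathbb E\,u_i(\varphi(s_i,q_i),q_{-i}).$$
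It is **uninformed** if $(s_1,q_1),\dots,(s_m,q_m)$ and $b$ are mutually independent.

These are the Bayes correlated equilibria [16] in which sellers know their own valuations. They cover the Bayes–Nash equilibria under every choice of additional signals. Uninformed equilibria are the usual mixed Bayes–Nash equilibria without such signals.

The **social welfare** is the total valuation of those who finally hold a unit. Let $W$ be its expectation in equilibrium, and let $\mathrm{OPT}$ be the expected sum of the $m$ highest valuations among all traders.

**Definition 2.** The **price of anarchy** $\mathrm{PoA}(m,n)$ is the least $c\le\infty$ such that $\mathrm{OPT}\le cW$ in every equilibrium of every market. We write $\mathrm{PoA}_{pub}$ when sellers' valuations are restricted to be deterministic, and $\mathrm{PoA}_{un}$ when equilibria are restricted to be uninformed.

We do not claim that every market has an equilibrium. Our upper bounds cover all equilibria that exist, and our lower bounds construct equilibria explicitly.

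Let $S=\sum_i\mathbb E s_i$ and $U=\sum_i\mathbb E u_i$, and let $B$ be the buyers' expected total utility. Then $W=S+U+B$. All three terms are non-negative, since a seller can always ask her valuation. Let $b_{max}$ be the highest bid (zero if no buyer arrives), and let $V=\mathbb E\,b_{max}\le\mathrm{OPT}$.

The **reach** $\pi$ of a run is the largest number among its matched asks and rejected bids (zero if there are none). Thus $\pi\le b_{max}$. We write $y^+=\max(y,0)$ and
$$h(p)=\Pr[\pi>p],\qquad H(p)=\mathbb E(\pi-p)^+=\int_p^\infty h(y)\,dy .$$

Let $\sigma_j$ be the $j$-th highest seller valuation, $z_j(t)=\Pr[\sigma_j>t]$ and $\mu(t)=\sum_i\Pr[s_i>t]$. Then $\int_0^\infty\mu=S$ and $\mu(t)\le S/t$. By independence, the $\ell$-th factorial moment of the number of sellers above $t$ is at most $\mu(t)^\ell$. Markov's inequality gives $z_j(t)\le\mu(t)^\ell/(j(j-1)\cdots(j-\ell+1))$ for $1\le\ell\le j$. Hence
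$$z_j(t)\le\Big(\frac{e\mu(t)}{j}\Big)^j\qquad\text{and}\qquad z_j(t)\le\Big(\frac{\mu(t)}{j-\ell+1}\Big)^\ell. \tag{1}$$

Finally, $\omega$ is increasing, $\omega'(x)=1/(x+e^{1+\omega(x)})\le1/(1+x)$, and $\omega(x)\sim\ln x$ as $x\to\infty$.

## 3 Too Few Spare Sellers Give No Guarantee

We begin with a loss that needs neither private seller valuations nor side information.

**Theorem 1.** *For $k\ge1$, each of $\mathrm{PoA}$, $\mathrm{PoA}_{pub}$ and $\mathrm{PoA}_{un}$ is at least $1+\omega(n/k)$. For $k=0$, all three are infinite.*

*Proof.* Let $n$ sellers have valuation $0$ and ask $1$, and let $k$ sellers have valuation $1$ and ask $2$. There are $n$ buyers with a common valuation $v\in[\varepsilon,1]$, where $\Pr[v\ge y]=\varepsilon/y$ on this interval.

A seller of valuation $0$ earns $\varepsilon$, and any ask $y$ earns at most $y\Pr[v\ge y]\le\varepsilon$. The other sellers cannot sell at a profit. So this is an uninformed equilibrium, with
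$$W=k+n\varepsilon,\qquad \mathrm{OPT}=W+n\varepsilon\ln(1/\varepsilon).$$
For $k=0$, let $\varepsilon\to0$. For $k\ge1$, take $w=\omega(n/k)$ and $\varepsilon=e^{-1-w}$. Then $n\varepsilon=kw$, and the ratio is $1+w$. ∎

With side information, high asks can survive even though all sellers almost always have valuation zero. We build a ladder of prices on which a losing seller cannot tell whether she is instead a winner at a higher price. On the $j$-th part of the ladder, $j$ of the spare sellers really do have high valuations. At the top all $k$ do, so nobody is left to undercut. Each part must lose probability quickly enough for the next, rarer, event to support it.

**Theorem 2.** *If $k<2\sqrt n-1$, then $\mathrm{PoA}(m,n)=\infty$.*

*Proof.* By Theorem 1 we may assume $k\ge1$. For $0\le j<k$ we have $(j+1)(k-j)\le(k+1)^2/4<n$, so $a_j=n/(k-j)$ exceeds $j+1$. Fix $\beta>1$ such that
$$1+a_j>\beta(j+2)\qquad(0\le j<k). \tag{2}$$
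Let $0<\varepsilon\le1/(2m)$ and $g_j(y)=\frac12(\varepsilon y^{-\beta})^{j+1}$.

*The ladder.* We choose $1=y_0<\dots<y_k=L$ and define a continuous function $\Phi$ by
$$\Phi(1)=\frac{\varepsilon}{2n},\qquad \Phi(y)=\Phi(y_j)(y/y_j)^{-a_j}\quad\text{on }[y_j,y_{j+1}].$$
The points are chosen so that
$$n\Phi(y)/y\le g_j(y)\ \text{ on }[y_j,y_{j+1}],\qquad n\Phi(L)/L\le g_k(L). \tag{3}$$
To see that this is possible, note that $n\Phi(1)=g_0(1)$. Suppose that $n\Phi(y_j)/y_j\le g_j(y_j)$. By (2), the continuation of $n\Phi(y)/y$ decays with a larger exponent than both $g_j$ and $g_{j+1}$. It therefore stays below $g_j$ and eventually falls below $g_{j+1}$. Take $y_{j+1}>y_j$ to be any point where it has done so.

Let $F$ be the measure on $[1,L]$ with density $f(y)=a_j\Phi(y)/y^2$ on $[y_j,y_{j+1})$ and an atom $\Phi(L)/L$ at $L$. Then $\int_{[y,L]}x\,F(dx)=\Phi(y)$. Hence $G(dx)=xF(dx)/\Phi(1)$ is a probability distribution.

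*The market.* Let $Z$ be $0$ with probability $1-\varepsilon$ and lie in $[1,L]$ otherwise, with $\Pr[Z\ge y]=\varepsilon y^{-\beta}$ on $[1,L]$. The sellers' valuations are independent copies of $Z$.

There are $n$ buyers with a common valuation $v$. Draw another independent copy of $Z$, and let $v$ equal it if it is positive. Otherwise draw $v$ from $[\varepsilon/(4m),1/2]$, so that it is at least $y$ with conditional probability $\varepsilon/(4my)$.

Let $E_j$ be the event that exactly $j$ sellers have valuation at least $v$ and all others have valuation $0$. Since $(1-\varepsilon)^m\ge1/2$ and $a_j\le n$, (3) gives
$$\Pr[E_j,\ v\in dy]\ \ge\ g_j(y)\,dy/y\ \ge\ f(y)\,dy\quad\text{on }[y_j,y_{j+1}),$$
and $\Pr[E_k,\ v=L]\ge g_k(L)\ge F(\{L\})$. Using a coin whose bias depends only on $v$, we can therefore select an event *High* on which $v$ has measure exactly $F$. On this event, $E_j$ holds if $v\in[y_j,y_{j+1})$, and $E_k$ holds if $v=L$.

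Let *Idle* be the event that all sellers have valuation $0$ and $v\le1/2$.

> **The Asks**
>
> 1. On *High*, with $E_j$ holding, choose $n$ sellers of valuation $0$ uniformly as *winners*. They ask $v$. The other $k-j$ sellers of valuation $0$ are *losers*, and each asks an independent draw from $G$ conditioned to exceed $v$. The remaining sellers ask $2L$.
> 2. On *Idle*, each seller asks an independent draw from $G$.
> 3. Otherwise, let $c$ be the $(n+1)$-th lowest seller valuation. Sellers not mentioned below ask $2L$.
>    - If $c\ge v$, the sellers of valuation below $v$ ask $v$.
>    - If $c=0$, the sellers of valuation $0$ ask $0$.
>    - If $0<c<v$, then almost surely the $n$-th lowest valuation is $c-\Delta$ for some $\Delta>0$. The $n$ lowest sellers ask $c$, and the seller of valuation $c$ asks uniformly in $(c,c+\Delta)$.

*Incentives in case 3.* We may tell each seller whether case 3 holds and, if it does, reveal $(s,v)$ to her. This only enlarges her set of deviations.

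If $c\ge v$, everyone who can sell at a profit does so at the highest possible price. If $c=0$, each seller faces at least $n$ other asks of $0$, so she cannot sell at a positive price. If $0<c<v$, an unmatched seller could sell only at a price of at most $c$, which gives no profit. A matched seller has a margin $\gamma\ge\Delta$, and raising her ask by $y$ earns at most $(\gamma+y)(1-y/\Delta)^+\le\gamma$.

*Incentives in cases 1 and 2.* A seller of positive valuation has $s_i\ge v$ and cannot profit. Consider a seller of valuation $0$ whose prescribed ask lies in $dx$. By symmetry:

- she is a winner, with $v=x$, with measure $\frac nmF(dx)$;
- she is a loser, with $v\in dy$ and $1\le y<x$, with measure
$$\frac{k-j}{m}f(y)\,dy\,\frac{xF(dx)}{\Phi(y)}=\frac nmF(dx)\,\frac{x\,dy}{y^2};$$
- for $0<p\le1/2$, she is in *Idle* with $v\ge p$ with measure at most $\frac{\varepsilon}{4mp}G(dx)=\frac nmF(dx)\frac{x}{2p}$.

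Divide by the common factor $\frac nmF(dx)$. The prescribed ask earns $x$, because every winner is matched. An ask $p>x$ earns nothing, because $v\le x$ in all three situations. An ask $0<p\le x$ is matched only if $v\ge p$, so it earns at most
$$p\Big(1+\int_{\max(p,1)}^x\frac{x\,dy}{y^2}\Big)+\frac x2\mathbf 1\{p\le\tfrac12\}\ =\ x\min(p,1)+\frac x2\mathbf 1\{p\le\tfrac12\}\ \le\ x .$$
Hence the asks form an equilibrium.

*Welfare.* Buyers with $v\le1/2$ trade only if some seller has a positive valuation. Since $\mathbb EZ\le\varepsilon\beta/(\beta-1)$,
$$W\le\frac{(m+n)\beta}{\beta-1}\,\varepsilon+\frac{nm}{2}\,\varepsilon .$$
On the other hand, *Idle* has probability at least $1/4$, so
$$\mathrm{OPT}\ge\tfrac14\,\mathbb E[v\mid v\le\tfrac12]\ge\frac{\varepsilon}{16m}\ln\frac{2m}{\varepsilon}.$$
As $\beta$ does not depend on $\varepsilon$, the ratio tends to infinity as $\varepsilon\to0$. ∎

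## 4 A Welfare Guarantee from the Threshold Onwards

We now show that Theorem 2 is exact. From here on, $k\ge1$, and we fix a market and an equilibrium.

### 4.1 Deviations in $\mathcal M_{ask}$

The first lemma holds for every realisation of the asks, the bids and the tie-breaking order. It is the reason why the order of the buyers plays no further role.

**Lemma 1.** *Every unmatched ask is at least $\pi$. Moreover, any seller who alone changes her ask to some $p<\pi$ is matched.*

*Proof.* A matched ask is at most every ask remaining at that time, and so is a rejected bid. This proves the first claim.

For the second, suppose that $i$ asks $p<\pi$ and is never matched. We show by induction over the buyers that every seller $l\ne i$ matched so far in the original run has also been matched in the new run. Suppose that a buyer takes $l$ in the original run, and that $l$ is still available in the new run. By the induction hypothesis, $l$ is first there among the remaining sellers other than $i$. If $i$ were ahead of $l$, the buyer would take $i$. So he takes $l$.

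Now consider a buyer whose rejected bid or matched ask equals $\pi$ in the original run. His bid is at least $\pi$, and so are all asks remaining at his arrival. In the new run, $i$ is therefore first in the queue when he arrives, and he takes her. This is a contradiction. ∎

The next lemma reduces the welfare analysis to the upper tail of the reach.

**Lemma 2.**

*(a) If $T,x\ge0$ satisfy $\sum_i\mathbb E(T-s_i)^+\le xS$, then*
$$\mathrm{OPT}\le(1+\omega(x))W+mH(T).$$

*(b) If $\lambda>0$ and $j\ge1$ satisfy $h(p)\le\frac Vp\big(\frac{\lambda S}{p}\big)^j$ for all $p>0$, then*
$$\mathrm{OPT}\le\frac{2j}{2j-1}\Big(1+\omega\big(\lambda m(2m)^{1/j}\big)\Big)W .$$

*Proof.* (a) Any $m$ traders have total valuation at most
$$m\pi+\sum_i(s_i-\pi)^++\sum_l(b_l-\pi)^+=\sum_is_i+\sum_i(\pi-s_i)^++\sum_l(b_l-\pi)^+ .$$
Rejected buyers bid at most $\pi$, and matched buyers pay at most $\pi$. So the last sum is at most the buyers' total utility, and
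$$\mathrm{OPT}\le S+B+\sum_i\mathbb E(\min(\pi,T)-s_i)^++mH(T). \tag{4}$$

Let $w=\omega(x)$. Let seller $i$ deviate to $s_i+(T-s_i)^+Y$, where $Y$ is independent of everything else and has density $1/((1+w)y)$ on $[e^{-1-w},1]$. Her utility is never negative, and by Lemma 1 she is matched whenever this ask is below $\pi$. Integrating over $Y$ and using the equilibrium condition gives
$$(1+w)\,\mathbb Eu_i\ \ge\ \mathbb E(\min(\pi,T)-s_i)^+-e^{-1-w}\,\mathbb E(T-s_i)^+ .$$
The sum in (4) is thus at most $(1+w)U+e^{-1-w}xS=(1+w)U+wS$, which proves (a).

(b) Apply (a) with $T=\lambda S(2m)^{1/j}$ and $x=\lambda m(2m)^{1/j}$. Integrating the bound on $h$ gives $mH(T)\le V/(2j)\le\mathrm{OPT}/(2j)$. This also holds if $S=0$, since then $H=0$. ∎

The tail is controlled by the spare sellers' option to undercut.

**Lemma 3.** *For $1\le j\le k$ and $p\ge0$,*
$$\mathbb E\big[(p-\sigma_j)\mathbf 1\{\pi>p\}\big]\ \le\ \frac{n}{k-j+1}\,H(p).$$

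*Proof.* For each seller $i$ separately, consider the deviation that replaces $q_i$ by $p$ whenever $s_i\le p<q_i$.

If she was matched and her ask changes, then $p<q_i\le\pi$. By Lemma 1 she remains matched, and she loses at most $(\pi-p)^+$. There are at most $n$ such sellers.

If she was unmatched, she loses nothing. If also $\pi>p$, then $q_i>p$ by Lemma 1, and she gains $(p-s_i)^+$. At least $k$ sellers are unmatched, and at least $k-j+1$ of them have $s_i\le\sigma_j$.

The gains of the $m$ deviations therefore sum to at least
$$(k-j+1)(p-\sigma_j)\mathbf 1\{\pi>p\}-n(\pi-p)^+.$$
In equilibrium, this has non-positive expectation. ∎

### 4.2 Efficiency of $\mathcal M_{ask}$

We first settle the special case in which sellers know each other's valuations.

**Theorem 3.** *For every $k\ge1$, $\mathrm{PoA}_{pub}(m,n)=1+\omega(n/k)$.*

*Proof.* Here $T=\sigma_k$ is a constant. Let $P<\infty$ be the essential supremum of $\pi$, and suppose that $P>T$. For $T<p<P$ we have $h(p)>0$, and Lemma 3 with $j=k$ gives
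$$(p-T)h(p)\le nH(p)\le n(P-p)h(p).$$
This fails for $p$ close to $P$. Hence $H(T)=0$.

At most $n$ sellers have valuation below $T$, and $S\ge kT$. So Lemma 2(a) applies with $x=n/k$. Theorem 1 gives the matching lower bound. ∎

We now turn to the general case.

**Theorem 4.** *If $k\ge2\sqrt n-1$, then $\mathrm{PoA}(m,n)\le2+2\omega(46m^2)=O(\log m)$.*

*Proof.* Let $j=\lceil k/2\rceil$, so that $j(k-j+1)=\lfloor(k+1)^2/4\rfloor\ge n$. Put
$$C(p)=\mathbb E[\sigma_j\mathbf 1\{\pi>p\}],\qquad M=\sup_{p>0}p^{j+1}h(p).$$
Since $\pi$ is bounded, $M$ is finite. We will show that
$$M\le V(23S)^j. \tag{5}$$
The theorem then follows from Lemma 2(b) with $\lambda=23$. We may assume $M>0$.

Lemma 3 gives $ph(p)-jH(p)\le C(p)$. Equivalently, $-(p^jH(p))'\le p^{j-1}C(p)$ almost everywhere. As $H$ is Lipschitz and vanishes for large $p$,
$$p^jH(p)\le I:=\int_0^\infty y^{j-1}C(y)\,dy\qquad\text{for all }p .$$
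For $\theta=j/(j+1)$ we have $(1-\theta)p\,h(p)\le H(\theta p)\le I/(\theta p)^j$. Therefore
$$M\le e(j+1)I. \tag{6}$$

If $j=1$, then $I=\mathbb E[\sigma_1\pi]\le\mathbb E[\sigma_1b_{max}]\le SV$ by independence, and (5) follows.

Let $j\ge2$. Since $\pi\le b_{max}$ and $b_{max}$ is independent of $\sigma_j$,
$$C(p)=\int_0^\infty\Pr[\sigma_j>t,\ \pi>p]\,dt\ \le\ \int_0^\infty\min\Big(\frac{z_j(t)V}{p},\frac{M}{p^{j+1}}\Big)dt .$$
For $A>0$, splitting the integral at $p=(M/A)^{1/j}$ gives
$$\int_0^\infty p^{j-1}\min\Big(\frac Ap,\frac M{p^{j+1}}\Big)dp=\frac{j}{j-1}M^{1-1/j}A^{1/j},$$
and this is trivially true for $A=0$. By (1), $\int_0^\infty z_j(t)^{1/j}dt\le eS/j$. Exchanging the order of integration, we get
$$I\le\frac{e}{j-1}\,M^{1-1/j}\,V^{1/j}S .$$
Together with (6), this gives
$$M^{1/j}\le e^2\,\frac{j+1}{j-1}\,V^{1/j}S\le3e^2V^{1/j}S.$$
Since $3e^2<23$, (5) holds. ∎

## 5 Sharper Bounds in Two Environments

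### 5.1 Many Spare Sellers

Well above the threshold, private valuations and side information cause no additional loss in the limit.

**Theorem 5.** *There are absolute constants $\delta_0,C_0>0$ such that, whenever $\delta=(m/k^2)^{1/5}\le\delta_0$,*
$$1+\omega(n/k)\ \le\ \mathrm{PoA}(m,n)\ \le\ 1+\omega(n/k)+C_0\delta .$$
*In particular, $\mathrm{PoA}(m,n)=1+\omega(n/k)+o(1)$ as $k/\sqrt n\to\infty$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, note that $\delta^5k=m/k\ge1$, and set
$$d=\lceil\delta k\rceil,\quad r=\lceil\delta^3k\rceil,\quad j=k-d+1,\quad a=n/d,\quad\kappa=j-d+1 .$$
For small $\delta$ we have $2\le r\le d\le j$ and
$$\frac{1+a}{r}\le2\delta,\qquad\frac dr\ge\frac1{2\delta^2},\qquad\frac{m}{kr}\le\delta^2,\qquad\kappa=(1-O(\delta))k .$$

We first compare $\pi$ with $\sigma_j$, as in the proof of Doob's $L^r$ inequality. Multiplying Lemma 3 by $r(r-1)p^{r-2}$ and integrating over $p\ge0$ gives
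$$(r-1-a)\,\mathbb E\pi^r\le r\,\mathbb E[\sigma_j\pi^{r-1}].$$
Let $T=\|\pi\|_r$. By Hölder's inequality,
$$T\le\frac{\|\sigma_j\|_r}{1-2\delta}. \tag{7}$$

Next we bound $\|\sigma_j\|_r$. Let $\kappa'=(1-\delta)\kappa$ and $T_0=\inf\{t\ge0:\mu(t)\le\kappa'\}$. Then $T_0\le S/\kappa'$. For $t>T_0$, (1) with $\ell=d$ gives
$$z_j(t)\le\Big(\frac{\mu(t)}{\kappa}\Big)^d\le(1-\delta)^{d-r}\kappa^{-r}\Big(\frac St\Big)^{r-1}\mu(t).$$
Integrating against $rt^{r-1}$, we get
$$\mathbb E\sigma_j^r\le T_0^r+r(1-\delta)^{d-r}(S/\kappa)^r.$$
Hence $\|\sigma_j\|_r\le T_0+2(1-\delta)^{d/r-1}S/\kappa=T_0+O(\delta)S/k$. By (7), also $T\le T_0+O(\delta)S/k$.

Since $\sum_i\mathbb E(T_0-s_i)^+=\int_0^{T_0}(m-\mu(t))\,dt\le(m-\kappa')S/\kappa'$, it follows that
$$\sum_i\mathbb E(T-s_i)^+\le\Big(\frac nk+O(\delta)\frac mk\Big)S .$$
If $T>0$, Young's inequality gives $(\pi-T)^+\le\pi^r/(rT^{r-1})$. Thus $mH(T)\le mT/r=O(\delta^2)S$, which also holds if $T=0$.

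Now apply Lemma 2(a). The result follows because $S\le W$ and $\omega'(x)\le k/m$ for $x\ge n/k$. ∎

### 5.2 Uninformed Sellers

The ladder of Theorem 2 correlates each ask with the valuations of other traders. Without such correlation, the highest ask of a low-valuation seller has to be supported directly by $k$ rivals with high valuations. The next lemma makes this precise, and its proof is in the Appendix.

**Lemma 4.** *In an uninformed equilibrium, $(p-t)h(p)\le Vz_k(t)$ for all $0\le t<p$.*

**Theorem 6.** *For every $k\ge1$,*
$$\mathrm{PoA}_{un}(m,n)\le\frac{2k}{2k-1}\Big(1+\omega\big(22\,(m/k)^{1+1/k}\big)\Big).$$

*Proof.* Lemma 4 with $t=p/2$, together with (1), gives
$$h(p)\le\frac{2V}p\Big(\frac{2eS}{kp}\Big)^k\le\frac Vp\Big(\frac{11S}{kp}\Big)^k .$$
Apply Lemma 2(b) with $j=k$ and $\lambda=11/k$, and use $(2m)^{1/k}\le2(m/k)^{1/k}$. ∎

**Corollary 1.** *The following hold, with absolute implied constants.*

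- *$\mathrm{PoA}(m,n)$ is infinite if $k<2\sqrt n-1$, and is $\Theta(1+\log\frac mk)$ otherwise.*
- *$\mathrm{PoA}_{un}(m,n)=\Theta(1+\log\frac mk)$ for every $k\ge1$, and $\mathrm{PoA}_{un}(m,n)=(1+o(1))(1+\omega(n/k))$ as $k\to\infty$.*

*Proof.* The lower bounds follow from Theorems 1 and 2, since $1+\omega(n/k)=\Theta(1+\log\frac mk)$. For the upper bounds, Theorems 4 and 6 cover bounded $m$. If $m$ is large and $k\ge m^{2/3}$, apply Theorem 5. If $k<m^{2/3}$, then $\log\frac mk\ge\frac13\log m$, and the claims follow from Theorems 4 and 6 and $\omega(x)\sim\ln x$. ∎

## 6 Conclusion

We have determined when competition can replace the subsidy in the greedy online double auction, for bounded valuations and sellers who are independent of each other and of the buyers. One spare seller gives a finite price of anarchy if sellers' valuations are commonly known, or if sellers have no side information. Under arbitrary information, exactly $\lceil2\sqrt n-1\rceil$ spare sellers are needed.

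Removing the subsidy can even improve the worst case. Let $m=2n$ with $n$ even. Take $n/2$ sellers of valuation $0$ and the rest of valuation $1$, and let $n/2$ bids of $0$ be followed by $n/2$ bids just below $1$. The ratio of $\mathcal M_{greedy}$ on this input approaches $4/3$. In contrast, every equilibrium of $\mathcal M_{ask}$ has ratio at most $1+\omega(1)<1.279$ when sellers' valuations are commonly known, and at most $1+\omega(1)+o(1)$ in general as $n\to\infty$. This advantage relies on sellers responding to the distribution of demand, which $\mathcal M_{greedy}$ does not require of them.

Our guarantees do not extend to coarse equilibria, the limits of ordinary no-regret learning, however many spare sellers there are (see the Appendix). The exact ratio near the threshold remains open, as does the effect of letting sellers revise their asks between arrivals.

## Appendix

### Proof of Lemma 4

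Let $u=(p-t)h(p)$, and assume $u>0$. Call seller $i$ *low* if $s_i\le t$. If almost surely no seller is low, then $z_k(t)=1$ and $u\le\mathbb E\pi\le V$. So assume otherwise.

Let $x_i(y)$ be the probability that $i$ is matched when she asks $y$. In an uninformed equilibrium, conditioning on $(s_i,q_i)$ does not change this probability. By Lemma 1, $x_i(p)\ge h(p)$. Since a seller can always switch to $p$, almost surely every low seller satisfies
$$(q_i-s_i)\,x_i(q_i)\ge u. \tag{8}$$
In particular, her ask exceeds her valuation and is at most the bound on the bids. Let $Q\in(0,\infty)$ be the least number such that almost surely all low sellers ask at most $Q$.

We claim that almost surely every low seller with $q_i\le\pi$ is matched. Let $i$ replace $q_i$ by $(1-\eta)q_i$ whenever she is low, where $0<\eta<1$. By Lemma 1, her expected gain is at least
$$\mathbb E\big[(q_i-s_i)\mathbf 1\{i\text{ low and unmatched},\ q_i\le\pi\}\big]-\eta Q .$$
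The gain is non-positive for every $\eta$, which proves the claim. There are now two cases.

(1) *Some seller $i$ is low and asks exactly $Q$ with positive probability.* Condition on this event. If she is matched, then $b_{max}\ge\pi\ge Q$, and by the claim every low seller is matched. At least $k$ sellers are unmatched, so at least $k$ sellers other than $i$ are not low. By (8) and independence,
$$u\le Q\,x_i(Q)\le Q\Pr[b_{max}\ge Q]\,z_k(t)\le Vz_k(t).$$

(2) *No seller does so.* Then some seller $i$ has asks $y<Q$, arbitrarily close to $Q$, that satisfy (8). If she is matched at $y$, then $b_{max}\ge y$ and at least $k$ other sellers ask at least $y$. Either none of these is low, or some low seller asks at least $y$. By independence,
$$u\le y\,x_i(y)\le V\Big(z_k(t)+\sum_l\Pr[l\text{ low},\ q_l\ge y]\Big).$$
The sum tends to $0$ as $y\uparrow Q$. ∎

### No Extension to Coarse Equilibria

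A **coarse equilibrium** is defined as in Definition 1, except that $\varphi$ may not depend on $q_i$. The following example uses a common random price, as in [13].

**Proposition 1.** *For all $m\ge n\ge1$, the ratio $\mathrm{OPT}/W$ is unbounded over coarse equilibria, even if all sellers have valuation $0$.*

*Proof.* Let $L=e^{2m-1}$. A single buyer arrives. With probability $\varepsilon$ his valuation is $L$. Otherwise it lies in $[\varepsilon/2,1/2]$ and is at least $y$ with conditional probability $\varepsilon/(2y)$. Independently of the buyer, all sellers submit the same ask $Y\in[1,L]$, where $\Pr[Y\ge y]=1/y$.

Each seller earns $\varepsilon(1+\ln L)/m=2\varepsilon$. A fixed ask $y$ earns at most $\varepsilon y\Pr[Y\ge y]+\varepsilon/2\le3\varepsilon/2$. So this is a coarse equilibrium. Its welfare is $W=\varepsilon L$, whereas $\mathrm{OPT}\ge(1-\varepsilon)\frac\varepsilon2\ln\frac1\varepsilon$. The ratio tends to infinity as $\varepsilon\to0$. ∎
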